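\documentclass[11pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\title{\bf A short proof of the time-varying bang-bang property
for heat equations with a ball target}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An internally controlled heat equation on a bounded domain is to be steered, at a fixed final time, into a closed ball of positive radius about the origin. The control obeys a bounded, positive, time-varying constraint and starts as late as possible. By a theorem of Chen, Wang and Yang, if the ball is reachable, then the optimal control exists, is unique, and saturates the constraint almost everywhere after it starts. We prove this theorem by expanding a square for one explicit perturbation. No separation argument, maximum principle or observability inequality is used, and the unique continuation property we need is proved in a few lines. The same perturbation shows that the optimal time and the optimal distance are inverse functions, once any initial interval on which the distance vanishes is removed.
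\end{abstract}

\medskip
\noindent{\bf Keywords:} Heat equation, bang-bang property, time-varying constraint, optimal time, optimal target

\medskip
\noindent{\bf AMS subject classification:} 35K05, 49J20, 49J30

\section{Introduction}

Fix $0<T<\infty$, a bounded connected open set $\Omega\subset\mathbb{R}^N$ with $N\ge1$, and a nonempty open set $\omega\subset\Omega$. No regularity of $\partial\Omega$ is assumed. Given $y_0\in L^2(\Omega)$, we study the system
\begin{equation}\label{system}
\begin{cases}
\partial_t y-\Delta y=\chi_\omega u, &\text{in }\Omega\times(0,T),\\
y=0, &\text{on }\partial\Omega\times(0,T),\\
y(0)=y_0, &\text{in }\Omega,
\end{cases}
\end{equation}
where $\chi_E$ is the indicator of a set $E$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of the real space $L^2(\Omega)$, and $L^\infty_+(0,T)$ for the essentially bounded functions that are positive almost everywhere. The Dirichlet heat semigroup $e^{t\Delta}$ consists of self-adjoint contractions, and the final state of \eqref{system} is
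\begin{equation*}
y(T;u)=e^{T\Delta}y_0+Lu,\qquad Lu=\int_0^T e^{(T-t)\Delta}\chi_\omega u(t)\,dt .
\end{equation*}
Since $\|Lu\|\le\int_0^T\|u(t)\|\,dt$, the affine map $u\mapsto y(T;u)$ is continuous on the Hilbert space $\mathcal{H}=L^2(0,T;L^2(\Omega))$.

For $M\in L^\infty_+(0,T)$, the admissible controls that start at time $\tau\in[0,T]$ form the set
\begin{equation*}
\U_\tau=\bigl\{u\in\mathcal{H}\bigm| \|u(t)\|\le\chi_{(\tau,T)}(t)M(t)\text{ for a.e. }t\in(0,T)\bigr\}.
\end{equation*}
For $\e\ge0$, the optimal time control problem is
\begin{equation}\label{time}
\tau(\e)=\sup\bigl\{\tau\in[0,T]\bigm| \|y(T;u)\|\le\e\text{ for some }u\in\U_\tau\bigr\}.
\end{equation}
An \emph{optimal time control} is a control $u^*\in\U_{\tau(\e)}$ with $\|y(T;u^*)\|\le\e$. Our purpose is to give a simpler proof of the following theorem of Chen, Wang and Yang \cite[Theorem 1.1]{CWY}.

\begin{theorem}\label{main}
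Let $M\in L^\infty_+(0,T)$ and $\e>0$, and assume that $\|y(T;u)\|\le\e$ for some $u\in\U_0$. Then problem \eqref{time} has exactly one optimal time control $u^*$, and
\begin{equation}\label{bb}
\|u^*(t)\|=M(t)\quad\text{for a.e. }t\in(\tau(\e),T).
\end{equation}
\end{theorem}

In \cite{CWY} the boundary is smooth and the ball is assumed reachable from a positive starting time, so the hypotheses above are slightly weaker. There the factor $\chi_{(\tau,T)}$ stands in the equation. We have moved it into the control, because earlier values have no effect and uniqueness cannot refer to them.\footnote{The value $T=\infty$ is also mentioned in \cite{CWY}, without a definition of the final state. If that state is read as a limit, the zero control reaches the origin, so $\tau(\e)=\infty$ and the control interval is empty.}

Bang-bang properties of heat equations are usually proved in one of two ways. The first combines a pointwise maximum principle with unique continuation; see \cite{KW,WX,WYY}. In \cite{CWY}, the reachable set is shown to meet the ball in a single point, the two sets are separated by a hyperplane, and the resulting inequality is localized by needle variations at Lebesgue points. The conclusion then needs the adjoint state to be nonzero on $\omega$, which is used there without proof.\footnote{Our comments concern the arXiv version \cite{CWY}. We have not consulted the journal version \cite{CWY2}, which \cite{WYY} lists among the proofs by the maximum principle and unique continuation.} The closest earlier work is that of Wang and Xu \cite{WX}, for constant $M$ and a ball whose center is not attainable. They derive the bang-bang property of an optimal target problem from its maximum principle, and transfer it to the time problem through an optimal norm problem.

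The second way goes back to Fattorini \cite{F} and was developed in \cite{MS,W,PW}. If the constraint is not saturated, its unused part is spent on cancelling exactly the error caused by a small change of the time. For $\omega\neq\Omega$ this rests on a deep fact, null controllability from measurable sets of times.

Our proof borrows the idea of spending the unused part from the second way, and it takes the final state as adjoint datum, as in \cite{WX}. For a ball target nothing has to be cancelled exactly: any decrease of the final norm leaves room for a later start. Such a decrease is produced by the single perturbation
\begin{equation*}
u(t)-s\,\bigl(M(t)-\|u(t)\|\bigr)\,\chi_\omega e^{(T-t)\Delta}y(T;u),\qquad \tau<t<T,
\end{equation*}
with $s>0$ small. The weight $M-\|u\|$ keeps the control admissible and also selects the unsaturated times. This removes the single-point step, the separation and the localization, and no controllability estimate takes their place. The outside facts we use are the weak compactness of bounded closed convex sets in Hilbert space, the Dirichlet eigenfunction expansion, and the mean value property and real analyticity of harmonic functions (see, e.g., \cite{E}).

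\medskip

The same perturbation applies to the optimal target control problem
\begin{equation}\label{target}
\e(\tau)=\inf\bigl\{\|y(T;u)\|\bigm| u\in\U_\tau\bigr\},\qquad \tau\in[0,T].
\end{equation}
Put
\begin{equation*}
\e_T=\e(T)=\|e^{T\Delta}y_0\|,\qquad
\tau_0=\sup\bigl(\{0\}\cup\{\tau\in[0,T]\mid \e(\tau)=0\}\bigr).
\end{equation*}

\begin{theorem}\label{equiv}
Let $M\in L^\infty_+(0,T)$. The function $\tau\mapsto\e(\tau)$ is Lipschitz continuous on $[0,T]$, and it is a strictly increasing bijection from $[\tau_0,T]$ onto $[\e(0),\e_T]$. Moreover,
\begin{equation}\label{inverse}
\tau(\e(\sigma))=\sigma\ \text{ for }\sigma\in[\tau_0,T],\qquad
\e(\tau(r))=r\ \text{ for }r\in[\e(0),\e_T].
\end{equation}
\end{theorem}

When $\tau_0=0$, for instance when $\e(0)>0$, this gives \cite[Theorem 1.2]{CWY}; the model for it is \cite[Lemma 2.11]{WX}. The statement in \cite{CWY} has $0$ in place of $\tau_0$ for all data, and in that generality it is false (Remark \ref{example}).

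Section 2 contains the whole proof of Theorem \ref{main}, and Section 3 that of Theorem \ref{equiv}.

\section{Proof of Theorem \ref{main}}

The first lemma is classical; see \cite{IY,Lin}. We prove it by the known device of adding a variable to obtain an elliptic equation (compare \cite{Lin,JL}).

\begin{lemma}\label{uc}
If $z\in L^2(\Omega)\setminus\{0\}$ and $t>0$, then $\chi_\omega e^{t\Delta}z\ne0$.
\end{lemma}

\begin{proof}
Expand $z=\sum_j z_j\phi_j$ in an orthonormal basis of Dirichlet eigenfunctions, $-\Delta\phi_j=\mu_j^2\phi_j$, and set
\begin{equation*}
h(x,r)=\sum_j z_j\,e^{r\mu_j-t\mu_j^2}\,\phi_j(x),\qquad (x,r)\in\Omega\times(-1,1).
\end{equation*}
Each term is harmonic in $(x,r)$. As $r\mu_j-t\mu_j^2\le1/(4t)$, the series converges in $L^2(\Omega\times(-1,1))$, hence locally uniformly by the mean value property. So $h$ is harmonic, and $e^{t\Delta}z=h(\cdot,0)$ is real analytic in the connected set $\Omega$. This function is nonzero, since some coefficient $z_je^{-t\mu_j^2}$ is nonzero. Therefore it cannot vanish throughout $\omega$.
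\end{proof}

The second lemma is the main step.

\begin{lemma}\label{descent}
Let $u\in\U_\tau$ satisfy $\|u(t)\|<M(t)$ on a subset of $(\tau,T)$ of positive measure. If $y(T;u)\neq0$, then $\|y(T;v)\|<\|y(T;u)\|$ for some $v\in\U_\tau$.
\end{lemma}

\begin{proof}
Let $z=y(T;u)$. For $0<s\le1/\|z\|$ put
\begin{equation*}
g(t)=\chi_{(\tau,T)}(t)M(t)-\|u(t)\|,\qquad
p(t)=\chi_\omega e^{(T-t)\Delta}z,\qquad v=u-sgp .
\end{equation*}
Since $g\ge0$ and $\|p(t)\|\le\|z\|$, we have $\|v(t)\|\le\|u(t)\|+g(t)$ a.e., that is, $v\in\U_\tau$. Also $y(T;v)=z-sL(gp)$. Because $e^{(T-t)\Delta}$ and $\chi_\omega$ are self-adjoint,
\begin{equation*}
\|y(T;v)\|^2=\|z\|^2-2s\int_0^T g(t)\|p(t)\|^2\,dt+s^2\|L(gp)\|^2 .
\end{equation*}
The integral is positive, for $g>0$ on a set of positive measure and $p(t)\ne0$ for all $t<T$ by Lemma \ref{uc}. Any sufficiently small $s$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
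Write $\tau^*=\tau(\e)$. There are three steps.

\medskip
{\bf Step 1}. Existence.

The sets $K_\tau=\{u\in\U_\tau\mid \|y(T;u)\|\le\e\}$ are bounded, closed and convex in $\mathcal{H}$, hence weakly compact. They decrease as $\tau$ grows, and $K_0\ne\emptyset$. So the nonempty ones have a common element $u^*$. It vanishes a.e.\ on $(0,\tau)$ for every $\tau<\tau^*$, hence a.e.\ on $(0,\tau^*)$. Thus $u^*\in K_{\tau^*}$.

\medskip
{\bf Step 2}. Every $u^*\in K_{\tau^*}$ satisfies \eqref{bb}.

Suppose not. Then $\tau^*<T$, and some $v\in\U_{\tau^*}$ has $\|y(T;v)\|<\e$: take $v=u^*$ if $y(T;u^*)=0$, and use Lemma \ref{descent} otherwise. For $\sigma\in(\tau^*,T]$, the delayed control $\chi_{(\sigma,T)}v$ lies in $\U_\sigma$, and
\begin{equation}\label{delay}
\|y(T;\chi_{(\sigma,T)}v)\|\le\|y(T;v)\|+(\sigma-\tau^*)\|M\|_{L^\infty}.
\end{equation}
The right side is less than $\e$ when $\sigma$ is close to $\tau^*$, contrary to the definition of $\tau^*$.

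\medskip
{\bf Step 3}. Uniqueness.

This is the usual parallelogram argument (see, e.g., \cite{W,PW}). If $u_1,u_2\in K_{\tau^*}$, then Step 2 applies to $u_1$, $u_2$ and $(u_1+u_2)/2$. Hence, for a.e.\ $t\in(\tau^*,T)$,
\begin{equation*}
\|u_1(t)-u_2(t)\|^2=2M(t)^2+2M(t)^2-4M(t)^2=0 .
\end{equation*}
Both controls vanish on $(0,\tau^*)$, so $u_1=u_2$.
\end{proof}

\section{Proof of Theorem \ref{equiv}}

We first express $\tau(\cdot)$ in terms of $\e(\cdot)$.

\begin{lemma}\label{attained}
The infimum in \eqref{target} is attained, and for every $r\ge\e(0)$,
\begin{equation*}
\tau(r)=\sup\{\tau\in[0,T]\mid \e(\tau)\le r\}.
\end{equation*}
\end{lemma}

\begin{proof}
The function $u\mapsto\|y(T;u)\|$ is convex and continuous, hence weakly lower semicontinuous. It therefore has a minimum on the nonempty weakly compact set $\U_\tau$. Consequently $\e(\tau)\le r$ if and only if $\|y(T;u)\|\le r$ for some $u\in\U_\tau$.
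\end{proof}

\begin{proof}[Proof of Theorem \ref{equiv}]
Again there are three steps.

\medskip
{\bf Step 1}. Strict monotonicity on $[\tau_0,T]$.

Let $\tau_0\le\tau<\sigma\le T$, and let $u\in\U_\sigma$ attain $\e(\sigma)$. This value is positive because $\sigma>\tau_0$. The control $u$ belongs to $\U_\tau$ and vanishes on $(\tau,\sigma)$, where $M>0$ a.e. Lemma \ref{descent} gives $\e(\tau)<\e(\sigma)$.

\medskip
{\bf Step 2}. Continuity and range.

Let $0\le\tau\le\sigma\le T$. Using $\U_\sigma\subset\U_\tau$, and delaying controls as in \eqref{delay}, we get
\begin{equation*}
0\le\e(\sigma)-\e(\tau)\le(\sigma-\tau)\|M\|_{L^\infty}.
\end{equation*}
So $\e(\cdot)$ is nondecreasing and Lipschitz. In particular $\e(\tau_0)=\e(0)$, both values being zero if $\tau_0>0$. By the intermediate value theorem, $\e(\cdot)$ maps $[\tau_0,T]$ onto $[\e(0),\e_T]$.

\medskip
{\bf Step 3}. The identities \eqref{inverse}.

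For $\sigma\in[\tau_0,T]$, Steps 1 and 2 give $\{\tau\mid\e(\tau)\le\e(\sigma)\}=[0,\sigma]$. Thus $\tau(\e(\sigma))=\sigma$ by Lemma \ref{attained}. Every $r\in[\e(0),\e_T]$ equals $\e(\sigma)$ for such a $\sigma$, and then $\e(\tau(r))=\e(\sigma)=r$.
\end{proof}

\begin{remark}\label{example}
If $\tau_0>0$, then $\e(\cdot)$ vanishes on $[0,\tau_0]$, so the interval of strict monotonicity in Theorem \ref{equiv} cannot be enlarged. This case does occur. Take $\omega=\Omega$, $M\equiv1$ and $0<\|y_0\|\le T/2$. The control
\begin{equation*}
u(t)=-\frac2T\,\chi_{(T/2,T)}(t)\,e^{t\Delta}y_0
\end{equation*}
lies in $\U_{T/2}$ and gives $y(T;u)=0$. Hence $\tau_0\ge T/2$.
\end{remark}

\end{document}
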